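\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sign}
\allowdisplaybreaks

\begin{document}

\title[Langevin limits for arbitrary potentials]{The Langevin diffusion as scaling limit of Metropolis-Hastings processes in fixed dimension: arbitrary potentials}
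\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi proved that the two Metropolis-Hastings generators $M_1$ and $M_2$, and their convex combinations, have the Langevin diffusion as scaling limit when the potential has a bounded Lipschitz gradient. We remove the regularity assumption. For a symmetric non-singular proposal with finite variance, $\alpha M_1+(1-\alpha)M_2$ with $\alpha<1$ converges to the Langevin diffusion for \emph{every} Gibbs density and every absolutely continuous initial law. For the classical generator $M_1$ this is false in each dimension $d\geq2$. More generally, for $d\geq 2$ a balancing function $g$ gives the Langevin limit for every target if and only if $g(0+)>0$. We also prove convergence for all balancing functions and all symmetric proposals with finite variance when $d=1$, or when the potential is a locally bounded perturbation of one with locally finite Fisher information. For measurable potentials that are locally bounded and bounded below, Choi's theorem holds from every starting point.
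\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Metropolis-Hastings (MH) processes and the Langevin diffusion are two standard ways to sample a Gibbs density $\mu\propto e^{-U/T}$ on $\R^d$. Gelfand and Mitter \cite{GM91} showed that the second is the small-step limit of the first. Choi \cite[Theorem 3.1 and Corollary 3.1]{Choi} obtained the same limit for the second MH generator $M_2$, in which the minimum defining the classical generator $M_1$ is replaced by a maximum, and for all convex combinations of the two. There the proposal is Gaussian and $\nabla U$ is bounded and Lipschitz. These generators belong to the locally-balanced family that goes back to Zanella \cite{Z20}. Livingstone, Vasdekis and Zanella \cite{LVZ} developed the general theory of locally-balanced jump processes, including a Langevin limit for smooth potentials.

The jump processes use only the values of $U$, and non-smooth targets are one of the reasons for studying them. The Langevin diffusion also makes sense without derivatives of $U$, through its Dirichlet form. We therefore ask whether universality needs any regularity at all. The answer depends on the balancing function $g$. Our main result, Theorem \ref{thm:main}, gives the Langevin limit for every measurable $U$, provided that $g(0+)>0$ and the proposal is not singular. This covers all of Choi's convex combinations except $M_1$. Theorem \ref{thm:all} covers every $g$ and singular proposals, under a condition on $U$ which permits arbitrary locally bounded discontinuities and is not needed if $d=1$. Theorem \ref{thm:point} treats arbitrary initial laws, and contains Choi's theorem. Finally, Theorem \ref{thm:sharp} shows that for $d\geq2$ the condition $g(0+)>0$ in the main result is necessary, and that the condition on the proposal cannot be dropped. In particular $M_1$ and $M_2$ need not have the same scaling limit, even when $U$ is smooth away from one point. The dimension is fixed throughout.

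Several earlier works are close in method. Mosco convergence of forms \cite{M94} was applied to high-dimensional MH limits by Zanella, B\'edard and Kendall \cite{ZBK}. Diaconis, Lebeau and Michel \cite{DLM} studied the small-step spectrum of the Metropolis chain on Lipschitz domains. Lattice approximations were constructed by Stroock and Zheng \cite{SZ} for uniformly elliptic operators with measurable coefficients, and by Burdzy and Chen \cite{BC} for reflected Brownian motion. Our forms are weighted Bourgain-Brezis-Mironescu energies. Stefani \cite{S25} proved $\Gamma$-convergence for such energies when the weights converge uniformly to a bounded uniformly continuous limit, whereas our weights are merely integrable. Our counterexamples adapt the idea behind Zhikov's weights for which smooth functions are not dense in the weighted Sobolev space \cite{Zh98}; see Chiarini and Mathieu \cite{CM} for a probabilistic account of that phenomenon.

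Section \ref{sec:prelim} defines the jump processes and the limiting diffusion. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Metropolis-Hastings generators}

Fix $T>0$. A \emph{potential} is a Borel function $U:\R^d\to\R$ with $\int e^{-U/T}dx<\infty$. We write $\mu$ both for the probability density proportional to $e^{-U/T}$ and for the corresponding measure, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. A \emph{proposal} is a probability measure $q$ on $\R^d$ which is invariant under $z\mapsto-z$ and satisfies $\int zz^{\top}q(dz)=I$. Other non-degenerate covariances reduce to this one by a linear change of variables. The symbol $\iint$ denotes integration against $dx\,q(dz)$. Limits $h\to0$ are taken along arbitrary sequences, and constants $C$ do not depend on $h$.

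\begin{definition}[MH processes]
A \emph{balancing function} is a non-decreasing function $g:(0,\infty)\to(0,\infty)$ with $g(1)=1$ and $g(t)=tg(1/t)$. For $h>0$, let $X^h$ be the minimal jump process with generator
\[
L_hf(x)=\frac1{h^2}\int\big(f(x+hz)-f(x)\big)\,g\Big(\frac{\mu(x+hz)}{\mu(x)}\Big)\,q(dz).
\]
\end{definition}

The diffusive time scaling is included in $L_h$. The generator $\alpha M_1+(1-\alpha)M_2$ corresponds to
\[
g_\alpha(t)=\alpha\min\{1,t\}+(1-\alpha)\max\{1,t\},\qquad g_\alpha(0+)=1-\alpha .
\]
Other examples are $\sqrt t$ and Barker's function $2t/(1+t)$. In our normalization, the proposal of \cite{Choi} is the \emph{coordinatewise Gaussian} law $q_c$ of $\sqrt d\,\xi e_i$, where $\xi$ is standard normal and the index $i$ is independent and uniform.

The function $m(a,b)=ag(b/a)$ is symmetric and non-decreasing in each variable, and $m(a,a)=a$. Hence
\begin{equation}\label{eq:mean}
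\min\{a,b\}\leq m(a,b)\leq\max\{a,b\},\qquad m(a,b)\geq g(0+)\,a .
\end{equation}
Put
\[
m_h(x,z)=m(\mu(x),\mu(x+hz)),\quad D_hf(x,z)=\frac{f(x+hz)-f(x)}h,\quad \cE_h(f)=\frac12\iint(D_hf)^2m_h .
\]
Since $|m_h(x,z)-\mu(x)|\leq|\mu(x+hz)-\mu(x)|$, continuity of translations in $L^1$ gives
\begin{equation}\label{eq:mh}
\iint(1+|z|^2)\,|m_h(x,z)-\mu(x)|\longrightarrow0\qquad(h\to0).
\end{equation}

The next statement is a variant of \cite[Theorem 2.1]{LVZ}. We write $P^h_t$ and $R^h_\lambda$ for the semigroup and resolvent of $X^h$.

\begin{proposition}\label{prop:wellposed}
From almost every starting point, $X^h$ is well defined and does not explode. It is $\mu$-reversible, and its Dirichlet form is $\cE_h$ with domain $\{f\in L^2(\mu):\cE_h(f)<\infty\}$.
\end{proposition}

\begin{proof}
The total jump rate has $\mu$-integral $h^{-2}\iint m_h\leq2h^{-2}$. The jumps preserve absolute continuity of laws, so from almost every starting point the null set where the rate is infinite is never visited. For bounded $\psi$, conditioning on the first jump shows that the bounded function $u=R^h_\lambda\psi$ satisfies $\lambda u-L_hu=\psi$ almost everywhere. The measure $m_h\,dx\,q(dz)$ is finite and invariant under $(x,z)\mapsto(x+hz,-z)$. Therefore
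\[
\lambda\langle u,v\rangle+\cE_h(u,v)=\langle\psi,v\rangle\qquad\text{for all bounded }v .
\]
Taking $\psi=v=1$ gives $\lambda R^h_\lambda1=1$ almost everywhere, which is non-explosion. The form $\cE_h$ is closed by Fatou's lemma, and bounded functions are dense in its domain by truncation. So $R_\lambda^h$ is the resolvent of $\cE_h$, and in particular it is symmetric.
\end{proof}

\subsection{The Langevin diffusion of a measurable potential}\label{subsec:langevin}

Let $\cG$ be the closure of $\{(\varphi,\nabla\varphi):\varphi\in C_c^\infty(\R^d)\}$ in $L^2(\mu)\times L^2(\mu;\R^d)$, and set
\[
\cE(f)=\min\big\{\tfrac12\|V\|^2:(f,V)\in\cG\big\},\qquad\min\emptyset=\infty .
\]
The minimizing $V$ depends linearly on $f$, and $\cE$ is the lower semicontinuous envelope in $L^2(\mu)$ of the form $\frac12\|\nabla\varphi\|^2$ on $C_c^\infty$. It is a Dirichlet form, known as the Cheeger energy of $(\R^d,\mu)$; see \cite[Theorems 2.3 and 3.2]{DLP}. When the form on $C_c^\infty$ is closable, $\cE$ is its closure. By a cut-off argument, $(F,\nabla F)\in\cG$ whenever $F$ is smooth and $F,\nabla F$ are bounded. Let $P_t$ and $R_\lambda$ be the semigroup and resolvent of $\cE$.

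\begin{definition}[Langevin diffusion]
Given an absolutely continuous law $\nu$, the \emph{Langevin diffusion} $X$ started from $\nu$ is the Markov process with continuous paths, initial law $\nu$ and transition semigroup $(P_t)$.
\end{definition}

This determines the law of $X$, which depends only on $\mu$ and $\nu$. Its existence for every $U$ is a by-product of the proof of Theorem \ref{thm:main}.

The definition agrees with the usual one. Suppose that $\sqrt\mu\in H^1_{\rm loc}$, and interpret $\nabla U$ as $-T\nabla\mu/\mu$. For $\varphi\in C_c^\infty$, the function $G\varphi=\frac12\Delta\varphi-\frac1{2T}\nabla U\cdot\nabla\varphi$ lies in $L^2(\mu)$, and integration by parts gives $\frac12\langle V,\nabla\varphi\rangle=-\langle f,G\varphi\rangle$ for $(f,V)\in\cG$. So the generator of $(P_t)$ extends $G$. Thus $X$ solves the martingale problem for $G$, and is a weak solution of
\begin{equation}\label{eq:sde}
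dX(t)=-\frac{\nabla U(X(t))}{2T}\,dt+dW(t).
\end{equation}

\section{Main results: universality of the Langevin limit without regularity}\label{sec:main}

Write $\Rightarrow$ for weak convergence in the Skorohod space $D([0,\infty);\R^d)$. We say that \emph{the Langevin limit holds} if $X^h\Rightarrow X$ as $h\to0$ whenever all the processes start from the same absolutely continuous law. A measure is \emph{non-singular} if its absolutely continuous part is not zero.

\begin{theorem}[Universality over all potentials]\label{thm:main}
Suppose that $g(0+)>0$ and that $q$ is non-singular. Then the Langevin limit holds for every potential $U$.
\end{theorem}

To include all $g$ and $q$ we use the following condition.

\begin{assumption}\label{ass:U}
$U=U_1+U_2$, where $U_1$ is locally bounded and $e^{-U_2/(2T)}\in H^1_{\rm loc}(\R^d)$.
\end{assumption}

It is satisfied by every locally bounded potential, and by every potential whose Gibbs density has finite Fisher information.

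\begin{theorem}[Universality over all balancing functions and proposals]\label{thm:all}
Suppose that $d=1$, or that $U$ satisfies Assumption \ref{ass:U}. Then the Langevin limit holds for every $g$ and every $q$.
\end{theorem}

Next we allow singular initial laws. Call $q$ \emph{spread out} if some convolution power of $q$ is non-singular. The proposal $q_c$ is spread out.

\begin{theorem}[Arbitrary initial laws]\label{thm:point}
Suppose that $U$ is locally bounded and bounded below. There is a unique weakly continuous family $(\mathbf P_x)_{x\in\R^d}$ of laws on $C([0,\infty);\R^d)$ such that $\int\mathbf P_x\,\nu(dx)$ is the law of the Langevin diffusion for every absolutely continuous $\nu$. Let $g$ be arbitrary and let $q$ be spread out. If the law of $X^h(0)$ converges weakly to any probability measure $\nu$, then
\[
X^h\Rightarrow\int\mathbf P_x\,\nu(dx).
\]
If $U$ is locally Lipschitz, then $\mathbf P_x$ is the law of the solution of \eqref{eq:sde} started at $x$.
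\end{theorem}

In this theorem the jump rates are locally bounded, so $X^h$ is defined from every point. The probability of explosion tends to zero, and exploding paths may be replaced by any fixed path.

\begin{theorem}[Failure of universality]\label{thm:sharp}
Let $d\geq2$, and suppose that either
\begin{enumerate}
\item[(a)] $g(0+)=0$ and $q$ is arbitrary, or
\item[(b)] $g$ is arbitrary and $q=q_c$.
\end{enumerate}
Then there is a potential $U$, smooth on $\R^d\setminus\{0\}$, such that the stationary processes $X^h$ do not converge to the stationary Langevin diffusion along any sequence $h\to0$.
\end{theorem}

\begin{rk}
By Theorems \ref{thm:main} and \ref{thm:sharp}, if $d\geq2$ and $q$ is non-singular, then \emph{the Langevin limit holds for every potential if and only if $g(0+)>0$}.
\end{rk}

\begin{rk}
The processes in Theorem \ref{thm:sharp} are tight and have continuous limit points, by Lemma \ref{lem:tight}. We show that each limit point differs from $X$, but do not identify these limit points further.
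\end{rk}

For the family considered by Choi we obtain the following.

\begin{corollary}\label{cor:main}
Let $Y^\epsilon$ have generator $\alpha M_1^\epsilon+(1-\alpha)M_2^\epsilon$, built from a rate-one Gaussian proposal of variance $\epsilon$, and let its initial law $\nu$ be independent of $\epsilon$.
\begin{enumerate}
\item[(a)] Suppose that the proposal updates one uniformly chosen coordinate, as in \cite{Choi}. If $U$ is locally bounded and bounded below, then $Y^\epsilon(\cdot/\epsilon)\Rightarrow X(\cdot/d)$ for every $\alpha\in[0,1]$ and every $\nu$, where $X$ has law $\int\mathbf P_x\,\nu(dx)$.
\item[(b)] Suppose that the proposal is $N(x,\epsilon I)$. If $\alpha\in[0,1)$, then $Y^\epsilon(\cdot/\epsilon)\Rightarrow X$ for every potential and every absolutely continuous $\nu$. For $\alpha=1$ this statement is true if and only if $d=1$.
\end{enumerate}
\end{corollary}

\begin{rk}
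If $U$ is Lipschitz, then $\mu(x)\leq C\mu(B(x,1))\leq C$, so $U$ is bounded below. Hence part (a) contains \cite[Theorem 3.1 and Corollary 3.1]{Choi}.
\end{rk}

\section{Proofs of main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

We use three lemmas, whose proofs follow that of the theorem. The first two hold for all $U$, $g$ and $q$. A sequence of processes is \emph{$C$-tight} if it is tight and all its limit points have continuous paths.

\begin{lemma}\label{lem:tight}
The stationary processes $X^h$ are $C$-tight as $h\to0$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Suppose that
\begin{equation}\label{eq:LB}
\liminf_{h\to0}\cE_h(f_h)\geq\cE(f)
\end{equation}
whenever the $f_h$ are uniformly bounded and converge weakly to $f$ in $L^2(\mu)$. Then $P_t^h\to P_t$ strongly in $L^2(\mu)$ for each $t$, the Langevin diffusion exists, and the Langevin limit holds.
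\end{lemma}

The third lemma is a pointwise smoothing estimate. It does not involve $\mu$, and so can be integrated against any weight.

\begin{lemma}\label{lem:smooth}
Let $q$ be non-singular. There are $\delta,C>0$, depending only on $q$, with the following property. Let $h>0$, let $f$ be bounded and Borel, and put $S(x)=1+(\int D_hf(x,z)^2q(dz))^{1/2}$. Then there is a bounded smooth $F$ with bounded gradient such that
\[
|F(x)-f(x)|\leq ChS(x),\qquad|\nabla F(y)|\leq CS(x)\quad\text{whenever }|y-x|\leq\delta h .
\]
\end{lemma}

We now verify \eqref{eq:LB}. Passing to a subsequence, we may assume that $\cE_h(f_h)$ has a finite limit. Let $S_h$ and $F_h$ be given by Lemma \ref{lem:smooth} for $f_h$. By \eqref{eq:mean},
\[
\|S_h\|^2\leq2+4\cE_h(f_h)/g(0+)\leq C .
\]
This is the only use of $g(0+)>0$. Put $r_h=(f_h-F_h)/h$, and let $\bar\mu_h(y)$ be the average of $\mu$ over $B(y,\delta h)$. Lemma \ref{lem:smooth} and Fubini's theorem give
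\begin{equation}\label{eq:apriori}
\int r_h^2\,\mu\,dx+\int|\nabla F_h|^2(\mu+\bar\mu_h)\,dx\leq C .
\end{equation}
Thus $F_h\to f$ weakly in $L^2(\mu)$, and along a further subsequence $\nabla F_h\to V$ weakly in $L^2(\mu;\R^d)$. The subspace $\cG$ is weakly closed, so $(f,V)\in\cG$. It remains to show that $\lim2\cE_h(f_h)\geq\|V\|^2$.

Define
\[
\omega_h(x,z)=\min\Big\{\mu(x),\ \mu(x+hz),\ \min_{0\leq t\leq1}\bar\mu_h(x+thz)\Big\}\leq m_h(x,z).
\]
If $x$ is a Lebesgue point of $\mu$ and $z$ is fixed, then $\bar\mu_h(x+thz)\to\mu(x)$ uniformly in $t\in[0,1]$. Dominated convergence and continuity of translations in $L^1$ therefore give
\begin{equation}\label{eq:omega}
\iint(1+|z|^2)\big(\mu(x)-\omega_h(x,z)\big)\longrightarrow0 .
\end{equation}
Fix $v\in C_c(\R^d;\R^d)$ and set
\[
j_h(x,z)=(z\cdot v(x))\,\omega_h(x,z),\qquad\Delta_{h,t}(x,z)=j_h(x-thz,z)-j_h(x,z),\quad0\leq t\leq1 .
\]
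The definition of $\omega_h$ gives the first two of the following estimates. The third follows from \eqref{eq:omega} and continuity of translations applied to $v\mu\in L^1$:
\begin{equation}\label{eq:Delta}
|\Delta_{h,1}|\leq C|z|\mu(x),\qquad|\Delta_{h,t}|\leq C|z|\bar\mu_h(x),\qquad\sup_t\iint(1+|z|)|\Delta_{h,t}|\to0 .
\end{equation}
Since $D_hf_h(x,z)=r_h(x+hz)-r_h(x)+\int_0^1z\cdot\nabla F_h(x+thz)\,dt$, translating the variable $x$ yields
\[
\iint j_h\,\big(D_hf_h-z\cdot\nabla F_h\big)=\iint r_h\Delta_{h,1}+\int_0^1\Big(\iint(z\cdot\nabla F_h)\Delta_{h,t}\Big)dt .
\]
By the Cauchy-Schwarz inequality, the right-hand side is at most
\[
\Big(\iint r_h^2|\Delta_{h,1}|\ \iint|\Delta_{h,1}|\Big)^{1/2}+\sup_t\Big(\iint|\nabla F_h|^2|z||\Delta_{h,t}|\ \iint|z||\Delta_{h,t}|\Big)^{1/2}
\]
in absolute value. This tends to zero by \eqref{eq:apriori} and \eqref{eq:Delta}. In the same way, \eqref{eq:apriori} and \eqref{eq:omega} give $\iint(z\cdot v)(z\cdot\nabla F_h)(\mu-\omega_h)\to0$. As $q$ has identity covariance,
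\[
\iint j_hD_hf_h=\langle v,\nabla F_h\rangle+o(1)\longrightarrow\langle v,V\rangle .
\]
Finally, using $a^2\geq2ab-b^2$ and $\omega_h\leq\min\{m_h,\mu\}$,
\[
2\cE_h(f_h)\geq\iint(D_hf_h)^2\omega_h\geq2\iint j_hD_hf_h-\|v\|^2\longrightarrow2\langle v,V\rangle-\|v\|^2 .
\]
Letting $v\to V$ in $L^2(\mu;\R^d)$ proves \eqref{eq:LB}, and Lemma \ref{lem:reduce} completes the proof. \qed

\subsubsection{Proof of Lemma \ref{lem:tight}}

We use the forward-backward martingale decomposition of Lyons and Zheng \cite{LZ}. Let
\[
b_h(x)=\frac1{h\mu(x)}\int z\,m_h(x,z)\,q(dz),\qquad a_h(x)=\frac1{\mu(x)}\int zz^\top m_h(x,z)\,q(dz).
\]
Both belong to $L^1(\mu)$. Hence $N^h(t)=X^h(t)-X^h(0)-\int_0^tb_h(X^h(s))\,ds$ is a square-integrable martingale with predictable covariation $\int_0^ta_h(X^h(s))\,ds$. By \eqref{eq:mh} and stationarity, this covariation tends to $tI$ in $L^1$. Moreover, for every $\eta>0$,
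\[
\E\sup_{s\leq t}|N^h(s)-N^h(s-)|^2\leq\eta^2+2t\int_{|z|>\eta/h}|z|^2q(dz),
\]
so the left-hand side tends to zero. By the martingale central limit theorem \cite[Chapter 7, Theorem 1.4]{EK}, these two facts imply that $N^h$ converges to Brownian motion.

Fix $t_0$. By reversibility, $t\mapsto X^h((t_0-t)-)$ has the same law on $[0,t_0]$ as $X^h$. Let $\widehat N^h$ be the martingale built from it in the same way. The drift terms cancel in the identity
\[
X^h(t)-X^h(0)=\tfrac12N^h(t)-\tfrac12\big(\widehat N^h(t_0)-\widehat N^h((t_0-t)-)\big),\qquad0\leq t\leq t_0 .
\]
Both martingales are $C$-tight and $X^h(0)$ has law $\mu$, so $X^h$ is $C$-tight. \qed

\subsubsection{Proof of Lemma \ref{lem:reduce}}

This is Mosco's argument \cite{M94}. For $\varphi\in C_c^\infty$ we have $|D_h\varphi|\leq C|z|$ and $D_h\varphi\to z\cdot\nabla\varphi$, so \eqref{eq:mh} gives $\cE_h(\varphi)\to\frac12\|\nabla\varphi\|^2$. Fix $\lambda>0$ and a bounded $\psi$. The function $u_h=R^h_\lambda\psi$ minimizes
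\[
I_h(v)=\cE_h(v)+\lambda\|v\|^2-2\langle\psi,v\rangle,
\]
and $u=R_\lambda\psi$ is the unique minimizer of the functional $I_0$ defined in the same way from $\cE$. Comparing $u_h$ with test functions and using the definition of $\cE$, we get $\limsup I_h(u_h)\leq I_0(u)$.

The $u_h$ are uniformly bounded. By \eqref{eq:LB}, each of their weak limit points minimizes $I_0$, so $u_h\to u$ weakly. Using \eqref{eq:LB} once more gives $\limsup\|u_h\|\leq\|u\|$, so $u_h\to u$ strongly. Bounded functions are dense, so the resolvents converge strongly. By the Trotter-Kato theorem, so do the semigroups.

It follows that for bounded $\varphi_0,\dots,\varphi_n$ the functions
\begin{equation}\label{eq:fdd}
\varphi_0P^h_{s_1}\big(\varphi_1P^h_{s_2}(\cdots P^h_{s_n}\varphi_n)\big)
\end{equation}
converge boundedly in $\mu$-measure to the same expression with $P$ in place of $P^h$. Integrating against $\nu\ll\mu$ identifies the limits of the finite-dimensional distributions. The law of $X^h$ started from $\nu$ has density $\frac{d\nu}{d\mu}(X^h(0))$ with respect to the stationary law, and the distribution of this density does not depend on $h$. Hence $C$-tightness carries over from Lemma \ref{lem:tight}. Every limit point is then a Langevin diffusion started from $\nu$. \qed

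\subsubsection{Proof of Lemma \ref{lem:smooth}}

There are $c>0$ and a Borel set $E$ with $0<|E|<\infty$ such that $q(dz)\geq c1_E(z)\,dz$. Choose $\delta>0$ so that $|E\cap(E+a)|\geq|E|/2$ for $|a|\leq4\delta$. If $|x-x'|\leq4\delta h$, then $(x+hE)\cap(x'+hE)$ has volume at least $h^d|E|/2$. The average of $|f-f(x)|^2$ over this set is thus at most $2h^2S(x)^2/(c|E|)$, and likewise for $x'$. The triangle inequality gives a pointwise inequality of the type introduced by Haj\l asz \cite{H96}, at scale $h$:
\begin{equation}\label{eq:hajlasz}
|f(x)-f(x')|\leq Ch\big(S(x)+S(x')\big),\qquad|x-x'|\leq4\delta h .
\end{equation}
Take a smooth partition of unity $(\chi_k)$ with bounded overlap, with $\chi_k$ supported in a ball $B(y_k,\delta h)$ and $|\nabla\chi_k|\leq C/h$. Choose $x_k\in B(y_k,2\delta h)$ such that $S(x_k)$ is at most twice the infimum of $S$ on that ball. Put $F=\sum_kf(x_k)\chi_k$.

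If $|y-x|\leq\delta h$ and $y$ lies in the support of $\chi_k$, then $x\in B(y_k,2\delta h)$. Hence $S(x_k)\leq2S(x)$, and \eqref{eq:hajlasz} gives $|f(x_k)-f(x)|\leq ChS(x)$. Both estimates now follow from
\[
F(x)-f(x)=\sum_k\big(f(x_k)-f(x)\big)\chi_k(x),\qquad\nabla F(y)=\sum_k\big(f(x_k)-f(x)\big)\nabla\chi_k(y).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:all}}

Here we prove \eqref{eq:LB} by duality, using a description of relaxed energies as in \cite{BBS}. A \emph{flux} is a vector field $\sigma$ with $\int|\sigma|^2/\mu\,dx<\infty$ whose distributional divergence lies in $L^1(dx)$. The first condition implies $\sigma\in L^1(dx)$. We give fluxes the norm $\|\sigma/\mu\|+\|\dv\sigma\|_{L^1(dx)}$. For bounded $f$, the functional
\[
\Phi_f(\sigma)=-\int f\dv\sigma\,dx-\frac12\int\frac{|\sigma|^2}\mu\,dx
\]
is continuous in this norm.

\begin{lemma}\label{lem:flux}
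Let the $f_h$ be uniformly bounded and converge weakly to $f$ in $L^2(\mu)$. Then $\liminf\cE_h(f_h)\geq\Phi_f(\sigma)$ for every flux $\sigma\in W^{1,1}(\R^d;\R^d)$.
\end{lemma}

\begin{lemma}\label{lem:dense}
If $d=1$ or Assumption \ref{ass:U} holds, then the fluxes in $W^{1,1}$ are dense among all fluxes.
\end{lemma}

Suppose that $A=\liminf\cE_h(f_h)$ is finite. By the two lemmas, $\Phi_f(\sigma)\leq A$ for every flux. Optimizing over multiples of $\sigma$ gives $|\int f\dv\sigma\,dx|\leq\sqrt{2A}\,\|\sigma/\mu\|$. By the Riesz representation theorem there is $V$ with $\frac12\|V\|^2\leq A$ and
\[
-\int f\dv\sigma\,dx=\int V\cdot\sigma\,dx\qquad\text{for all fluxes }\sigma .
\]
If $(a,W)$ is orthogonal to $\cG$, then $\sigma=\mu W$ is a flux with divergence $\mu a$. Hence $\langle f,a\rangle+\langle V,W\rangle=0$. It follows that $(f,V)\in\cG^{\perp\perp}=\cG$, so $\cE(f)\leq A$. Lemma \ref{lem:reduce} now applies. \qed

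\subsubsection{Proof of Lemma \ref{lem:flux}}

For fixed $z$, put $s=z\cdot\sigma$ and
\[
j_h(x,z)=\min\{s^+(x),s^+(x+hz)\}-\min\{s^-(x),s^-(x+hz)\}.
\]
Translations and lattice operations are continuous in $W^{1,1}$. So $j_h(\cdot,z)\to s$ in $W^{1,1}$, with norm at most $C|z|$. Consequently
\[
\frac{j_h(x-hz,z)-j_h(x,z)}h=-\int_0^1z\cdot\nabla j_h(x-thz,z)\,dt\longrightarrow-z\cdot\nabla s(x)
\]
in $L^1(dx)$, with norm at most $C|z|^2$. The $q$-integral of the limit is $-\dv\sigma$. Since $\mu>0$, we have $f_h\to f$ weakly$^*$ in $L^\infty(dx)$, and hence $\iint j_hD_hf_h\to-\int f\dv\sigma\,dx$.

Put $k=s^2/\mu$, whose $L^1(dx)$ norm is at most $C|z|^2$. By \eqref{eq:mean}, $j_h^2/m_h\leq\max\{k(x),k(x+hz)\}$. Therefore $\limsup\iint j_h^2/m_h\leq\int|\sigma|^2/\mu\,dx$. The lemma follows from $\cE_h(f_h)\geq\iint j_hD_hf_h-\frac12\iint j_h^2/m_h$. \qed

\subsubsection{Proof of Lemma \ref{lem:dense}}

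If $d=1$, every flux is in $W^{1,1}$. Under Assumption \ref{ass:U}, the lemma is a dual version of the Markov uniqueness theorem of R\"ockner and Zhang \cite{RZ}; see also \cite{CF}. We give a direct proof, using the customary truncation on level sets of the density.

Since $\sigma\in L^1$, multiplication by smooth cut-offs reduces the problem to a flux $\sigma$ with compact support in an open ball $B$. By assumption there is a positive $\rho\in H^1(\R^d)$ with $C^{-1}\rho^2\leq\mu\leq C\rho^2$ on $B$. Thus $\sigma/\rho\in L^2(dx)$. Take $\eta\in C_c^\infty((-2,2))$ with $0\leq\eta\leq1$ and $\eta=1$ on $[-1,1]$. Put $\eta_n=\eta(n^{-1}\log\rho)$. Then $\eta_n\in H^1$ and $\rho|\nabla\eta_n|\leq C|\nabla\rho|/n$. We claim that
\begin{equation}\label{eq:product}
\dv(\eta_n\sigma)=\eta_n\dv\sigma+\nabla\eta_n\cdot\sigma .
\end{equation}

Let $\rho_\epsilon$ be the mollification of $\rho$ at scale $\epsilon$ by the probability density $J\propto\exp(-\sqrt{1+|x|^2})$. Since $|\nabla J|\leq J$, we have $|\nabla\rho_\epsilon|\leq\rho_\epsilon/\epsilon$. Hence
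\[
\rho\,|\nabla\log\rho_\epsilon|\leq|\nabla\rho_\epsilon|+|\rho-\rho_\epsilon|/\epsilon,
\]
and the right-hand side is bounded in $L^2(dx)$ by $C\|\nabla\rho\|_{L^2(dx)}$. Along a subsequence $\epsilon\to0$, the smooth functions $\eta_{n,\epsilon}=\eta(n^{-1}\log\rho_\epsilon)$ converge boundedly almost everywhere to $\eta_n$. Also $\rho\nabla\eta_{n,\epsilon}\to\rho\nabla\eta_n$ almost everywhere, and hence weakly in $L^2(dx)$. Passing to the limit in the product rule for $\eta_{n,\epsilon}\sigma$ proves \eqref{eq:product}.

Now $\eta_n\to1$ pointwise and $\|\nabla\eta_n\cdot\sigma\|_{L^1(dx)}\leq C/n$, so $\eta_n\sigma\to\sigma$ as fluxes. It remains to approximate $\tau=\eta_n\sigma$ for fixed $n$. Note that $\tau\in L^2(dx)$ and $\eta_{2n}\tau=\tau$. Let $\tau_\epsilon$ be standard mollifications of $\tau$, supported in $B$. The fields $\eta_{2n}\tau_\epsilon$ lie in $W^{1,1}$. They converge to $\tau$ in $L^2(dx/\mu)$, because $\eta_{2n}^2/\mu$ is bounded on $B$. Their divergences $\eta_{2n}\dv\tau_\epsilon+\nabla\eta_{2n}\cdot\tau_\epsilon$ converge in $L^1(dx)$, necessarily to $\dv\tau$. \qed

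\subsection{Proof of Theorem \ref{thm:point}}

The following lemma says that the law of $X^h$ becomes nearly absolutely continuous before the process has moved far. After an explosion we place $X^h$ at a cemetery point at infinity, where all functions vanish.

\begin{lemma}\label{lem:entrance}
Under the hypotheses of Theorem \ref{thm:point}, let $X^h(0)=x_h\to x$.
\begin{enumerate}
\item[(i)] For every $r>0$, $\ \lim_{t\downarrow0}\limsup_{h\to0}\PP(\sup_{s\leq t}|X^h(s)-x|>r)=0$.
\item[(ii)] For all $t,\eta>0$ there is $C$ such that, for all small $h$ and all Borel $v:\R^d\to[0,1]$,
\[
\E\,v(X^h(t))\leq\eta+C\int v\,d\mu .
\]
\end{enumerate}
\end{lemma}

Let $X^h(0)=x_h\to x$. Apply (ii) with $v(y)$ the probability of explosion from $y$, which vanishes almost everywhere. Together with (i), this shows that $X^h$ explodes with probability tending to zero. Next apply (ii) with $v(y)$ the probability that the path started at $y$ has a large modulus of continuity on a given time interval. Lemma \ref{lem:tight} then controls the modulus of continuity of $X^h(t+\cdot)$ for each $t>0$, and (i) controls the initial piece of the path. So $X^h$ is $C$-tight.

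Let $Z$ be a limit point, and let $\nu_t$ be the law of $Z(t)$. For $t>0$, the bound (ii) passes to the limit and shows that $\nu_t\ll\mu$. It also shows that $\E v_h(X^h(t))\to\int v\,d\nu_t$ along the subsequence, whenever the $v_h$ are uniformly bounded and $v_h\to v$ in $L^1(\mu)$. To see this, approximate $v$ in $L^1(\mu)$ by uniformly bounded continuous functions. The potential satisfies Assumption \ref{ass:U}, so \eqref{eq:LB} holds and we may take for $v_h$ the functions \eqref{eq:fdd}. We conclude that $Z(t+\cdot)$ is the Langevin diffusion started from $\nu_t$, for every $t>0$.

It remains to identify $\nu_t$. Let $\varphi$ be bounded and continuous, and put $u=R_\lambda\varphi$. The density $\mu$ is locally bounded above and away from zero. So $u\in H^1_{\rm loc}$ is a bounded weak solution of
\[
\dv(\mu\nabla u)=2\mu(\lambda u-\varphi).
\]
By the De Giorgi-Nash theorem, weak solutions of a locally uniformly elliptic equation in divergence form with bounded right-hand side have a continuous version \cite[Theorem 8.24]{GT}. For this version of $u$,
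\[
\int_t^\infty e^{-\lambda s}\,\E\varphi(Z(s))\,ds=e^{-\lambda t}\,\E u(Z(t))\longrightarrow u(x)\qquad(t\downarrow0).
\]
By uniqueness of Laplace transforms and continuity of $Z$, the laws $\nu_t$ depend only on $x$ and $\mu$. Hence so does the law of $Z$, which we call $\mathbf P_x$.

We have shown that $X^h\Rightarrow\mathbf P_x$ whenever $x_h\to x$. For each bounded continuous functional $\Psi$, it follows that $y\mapsto\E_y\Psi(X^h)$ converges locally uniformly to $y\mapsto\int\Psi\,d\mathbf P_y$, and that the limit is continuous. This gives the asserted convergence for weakly convergent initial laws. Comparison with Theorem \ref{thm:all} identifies $\int\mathbf P_x\,\nu(dx)$ for absolutely continuous $\nu$. That property determines $\mathbf P_x$ for almost every $x$, and so for every $x$ by continuity.

If $U$ is locally Lipschitz, then by Section \ref{subsec:langevin} the process $Z$ solves the martingale problem for $G$ on $[t,\infty)$ for each $t>0$. Since $G\varphi$ is bounded for $\varphi\in C_c^\infty$, it does so on $[0,\infty)$. The drift in \eqref{eq:sde} is locally bounded, so the solution is unique in law by Girsanov's theorem. \qed

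\subsubsection{Proof of Lemma \ref{lem:entrance}}

We adapt Nash's $L^2$ and entropy estimates \cite{N58}; compare \cite{SZ}.

\emph{Step 1: localization.} Let $\tilde\mu=\mu$ on $B(x,2)$ and $\tilde\mu=1$ elsewhere. Let $Y=Y^h$ be the jump process built from $\tilde\mu$, with semigroup $\tilde P_t$ and form $\tilde\cE_h$. It is $\tilde\mu$-symmetric, and its factors $g(\tilde\mu(y')/\tilde\mu(y))$ lie in $[\Lambda^{-1},\Lambda]$ for some constant $\Lambda$. In particular its generator is bounded on $L^1$ and $L^\infty$, which justifies the differentiations below. We shall prove two facts.
\begin{enumerate}
\item[(A)] For every $r>0$, $\ \lim_{t\downarrow0}\limsup_{h\to0}\sup_y\PP_y(\sup_{s\leq t}|Y(s)-y|>r)=0$.
\item[(B)] Given $t,\eta>0$, for small $h$ the law of $Y(t)$ dominates a measure of mass at least $1-\eta$ whose density is bounded in $L^2(dx)$, uniformly in $h$ and in the starting point.
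\end{enumerate}

These imply the lemma. Couple $X^h$ and $Y$ from $x_h$ so that they agree until they leave $B(x,1)$ or one of them makes a jump longer than $1$. Since $\mu$ is bounded on $\R^d$ and bounded away from zero on $B(x,1)$, the rate of such jumps from $B(x,1)$ is at most $Ch^{-2}q(|z|>1/h)$, which tends to zero. So (A) gives (i).

For (ii), choose $s\in(0,t)$ so that, for small $h$, the two processes agree and stay in $B(x,1)$ up to time $s$ with probability at least $1-\eta$. The function $v'=P^h_{t-s}v$ takes values in $[0,1]$ and has the same $\mu$-integral as $v$. By (B),
\[
\E v(X^h(t))=\E v'(X^h(s))\leq\eta+\E(1_{B(x,1)}v')(Y(s))\leq2\eta+C\Big(\int v\,d\mu\Big)^{1/2}\leq3\eta+C'\int v\,d\mu .
\]

\emph{Step 2: the first jumps.} Fix $\eta>0$. From now on constants may depend on $\eta$, but not on $h$ or on the starting point $y$. For each $n$, the law of $(Y(h^2)-y)/h$ dominates $e^{-\Lambda}\Lambda^{-n}q^{*n}/n!$. As $q$ is spread out, this law dominates a fixed measure $\kappa$ with bounded density and mass $\kappa_0\in(0,1)$. Write $\tilde P_{h^2}=Q+Q'$, where $Qf(y)=\int f(y+hz)\kappa(dz)$ and $Q'$ is a positive kernel of mass $1-\kappa_0$. Choose an integer $a$ with $(1-\kappa_0)^a\leq\eta$. Then
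\[
\tilde P_{ah^2}=(Q')^a+\sum_{i=0}^{a-1}(Q')^i\,Q\,\tilde P_{(a-1-i)h^2}.
\]
By symmetry, $\tilde P_t$ does not increase the essential supremum of a density with respect to $\tilde\mu$. So the sum, started at $y$, is a measure $p_0\tilde\mu$ with mass in $[1-\eta,1]$ and $p_0\leq Ch^{-d}$. Put $p_t=\tilde P_tp_0$. The law of $Y(ah^2+t)$ dominates $p_t\tilde\mu$.

\emph{Step 3: the $L^2$ bound.} The characteristic function of $q$ satisfies $1-\hat q(\xi)\geq c\min\{|\xi|^2,1\}$. Near zero this follows from the covariance. Away from zero it follows from the spread-out property and the Riemann-Lebesgue lemma. By Plancherel's theorem,
\[
\tilde\cE_h(p_t)\geq c\int\min\{|\xi|^2,h^{-2}\}\,|\hat p_t(\xi)|^2d\xi .
\]
Put $N(t)=\int p_t^2\tilde\mu\,dx$. Since $|\hat p_t|\leq C$, splitting the frequencies at $|\xi|=1/R$ gives
\[
N(t)\leq C(R^2+h^2)\,\tilde\cE_h(p_t)+CR^{-d}\qquad(R>0).
\]
Choose $R$ so that the last term equals $N(t)/2$. From $N(t)\leq Ch^{-d}$ we also have $h^2\leq CN(t)^{-2/d}$. Hence $N'=-2\tilde\cE_h(p_t)\leq-cN^{1+2/d}$, and so $N(t)\leq Ct^{-d/2}$. This proves (B).

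\emph{Step 4: the entropy bound.} Let $\cH(t)=\int((1+p_t)\log(1+p_t)-p_t)\,\tilde\mu\,dx$. Then $-\cH'(t)=\tilde\cE_h(p_t,\log(1+p_t))\geq0$. By Jensen's inequality,
\[
0\leq\cH(t)\leq\int p_t\log(1+p_t)\,\tilde\mu\,dx\leq\log(1+N(t))\leq\log(1+Ct^{-d/2}).
\]
Fix $r>0$. Let $\phi$ be a translate of a fixed smooth function, with $0\leq\phi\leq1$, $\phi(y)=1$ and support in $B(y,r/2)$. The $L^2$ and $L^\infty$ bounds on $\nabla\phi$ give
\[
\iint(D_h\phi)^2\big(1+p_t+p_t(\cdot+hz)\big)\leq C .
\]
For $b,b'\geq0$ we have $(b-b')^2\leq(1+b+b')(b-b')(\log(1+b)-\log(1+b'))$. The Cauchy-Schwarz inequality therefore yields
\[
\Big|\frac d{dt}\int\phi\,p_t\,\tilde\mu\,dx\Big|=|\tilde\cE_h(\phi,p_t)|\leq C\sqrt{-\cH'(t)} .
\]
For $s\leq1$, the integral of the right-hand side over $[s,2s]$ is at most $C\sqrt{s\cH(s)}\leq Cs^{1/4}$. Summing over dyadic intervals gives $|\int\phi\,(p_t-p_0)\tilde\mu\,dx|\leq Ct^{1/4}$ for $t\leq1$.

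For $s\leq ah^2$, the bound on the jump rates gives $\E_y|Y(s)-y|\leq Ch$. In particular $\int\phi\,p_0\tilde\mu\,dx\geq1-\eta-Ch$. Combining these estimates,
\[
\sup_y\sup_{s\leq t}\PP_y\big(|Y(s)-y|\geq r/2\big)\leq\eta+C(h+t^{1/4}),\qquad t\leq1 .
\]
By the strong Markov property at the first time that $|Y-y|>r$, the probability in (A) is at most twice this bound. Letting $h\to0$, then $t\to0$, and then $\eta\to0$ proves (A). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

In both examples $\mu$ is very large on two thin horns which meet at the origin. A function that separates the horns will have infinite Langevin energy, but will be a limit of functions with bounded jump energies.

Write $x=(s,y)\in\R\times\R^{d-1}$. Let $\beta$ be a smooth probability density on $\R^{d-1}$ supported in $\Gamma=\{u:|u|\leq1,\ u_1\geq1/2\}$. Let $\chi\in C_c^\infty((-1,1))$ satisfy $0\leq\chi\leq1$ and $\chi=1$ on $[-\frac12,\frac12]$. Let $w:[-1,1]\to\R$ be odd and $1$-Lipschitz, and smooth and positive on $(0,1]$; it will be chosen later. Set
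\[
\gamma_u(s)=(s,w(s)u),\qquad K=\{\gamma_u(s):0<|s|<1,\ u\in\Gamma\}\subset\{|y|\leq|s|\},
\]
and $\mu=\mu_0+\mu_1$, where
\[
\mu_0(x)=|x|e^{-|x|^2},\qquad\mu_1(x)=1_K(x)\,\chi(s)\,|w(s)|^{1-d}\beta\big(y/w(s)\big).
\]
This function is smooth and positive away from the origin, where we give it any positive value. The measure $\mu_1\,dx$ is the image of $\chi(s)\beta(u)\,ds\,du$ under $(s,u)\mapsto\gamma_u(s)$. Hence $\mu$ is integrable, and
\begin{equation}\label{eq:hornmass}
\mu(K\cap\{|s|\leq r\})\leq Cr\qquad(r>0).
\end{equation}
We omit the normalizing constant of $\mu$, which multiplies all forms by the same factor.

Let $f(x)$ be the truncation of $2x_1/|x|$ to $[-1,1]$. Then $f=\sgn x_1$ on the cone $\{|x_1|\geq|x|/2\}$, which contains $K$. Moreover
\begin{equation}\label{eq:fbound}
|D_hf(x,z)|\leq\frac{4|z|}{\max\{|x|,|x+hz|\}},\qquad\int|x|^{-2}\mu_0\,dx<\infty,
\end{equation}
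where the second statement uses $d\geq2$.

\begin{lemma}\label{lem:horn}
Suppose that $f_h\to f$ in $L^2(\mu)$ and $\limsup_{h\to0}\cE_h(f_h)<\infty$. Then the stationary processes $X^h$ do not converge to $X$ along any sequence $h\to0$.
\end{lemma}

\emph{Case (a).} Only countably many lines through the origin are charged by $|z|^2q(dz)$. After a rotation we may assume that the first axis is not one of them. Choose $1\geq\theta_0\geq\theta_1\geq\dots>0$ so that the cones $\mathcal C_k=\{(z_1,z'):|z'|\leq\theta_k|z_1|\}$ satisfy $\int_{\mathcal C_k}|z|^2q(dz)\leq4^{-k}$. Since $g(0+)=0$, we can choose $w$ so small that
\[
g(w(s))\leq s^2\quad(0<s\leq1),\qquad w(s)\leq\theta_ks\quad(0<s\leq2^{-k},\ k\geq0).
\]
Indeed, it suffices to take a primitive of a sufficiently small positive smooth function on $(0,1]$. We show that $\sup_h\cE_h(f)<\infty$, so that Lemma \ref{lem:horn} applies with $f_h=f$. Split the integral according to the positions of $x$ and $x'=x+hz$.

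\begin{itemize}
\item \emph{Neither point is in $K$.} Then $m_h\leq\mu_0(x)+\mu_0(x')$, and the contribution is bounded by \eqref{eq:fbound}.

\item \emph{Exactly one point is in $K$.} By symmetry we may assume that it is $x=(s,y)$. Then $\mu(x')\leq1$ and $\mu(x)\leq b|w(s)|^{1-d}$, where $b=1+\sup\beta$. Hence
\[
m_h\leq m\big(b|w(s)|^{1-d},1\big)=b|w(s)|^{1-d}g\big(|w(s)|^{d-1}/b\big)\leq b|w(s)|^{1-d}s^2 .
\]
Also $(D_hf)^2\leq16|z|^2/s^2$, and the section of $K$ at $s$ has volume $|\Gamma||w(s)|^{d-1}$. So this contribution is bounded.

\item \emph{Both points are in $K$.} Then $D_hf=0$ unless $x_1$ and $x_1'$ have opposite signs, in which case $|x_1|+|x_1'|=h|z_1|$. By \eqref{eq:hornmass} and $m_h\leq\mu(x)+\mu(x')$, the integral over $x$ for fixed $z$ is at most $C|z|/h$. If $h|z|\leq2^{-k}$, the choice of $w$ shows that such pairs exist only for $z\in\mathcal C_k$. Treating separately the ranges $h|z|>1$ and $2^{-k-1}<h|z|\leq2^{-k}$, we bound the contribution by
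\[
C\int|z|^2q(dz)+C\sum_{k\geq0}2^{k+1}\int_{\mathcal C_k}|z|^2q(dz)<\infty .
\]
\end{itemize}

\emph{Case (b).} Take $w(s)=s^3$. On $K$ we then have $\sgn x_2=\sgn x_1$ and $|x_2|\leq|x_1|^3$. Put $r=h^{3/4}$ and $\Sigma=\{|x|<r,\ |x_2|\leq r^3\}$, and define
\[
f_h(x)=\begin{cases}\sgn x_2,&x\in\Sigma,\\ \sgn x_1,&|x|<r,\ x\notin\Sigma,\\ f(x),&|x|\geq r.\end{cases}
\]
Then $f_h=\sgn x_1$ on $K$, and $f_h\to f$ in $L^2(\mu)$. By \eqref{eq:mean} and symmetry,
\[
\cE_h(f_h)\leq\iint(D_hf_h)^2\big(\mu_0(x)+\mu_1(x)\big).
\]
The Gaussian tail bound shows that jumps longer than $r/20$ contribute $o(1)$, so we consider only shorter jumps. For the weight $\mu_0$, the region $|x|>2r$ gives a bounded contribution by \eqref{eq:fbound}. The region $|x|\leq2r$ gives at most $Ch^{-2}r^{d+1}=o(1)$.

For the weight $\mu_1$, consider a short jump from $x\in K$ to $x'$. We claim that $f_h(x')=f_h(x)$ unless $x'\in\Sigma$ and the jump is in the second coordinate. If $x'\in\Sigma$ and $x_2'=x_2$, this is clear. Suppose that $x'\notin\Sigma$. If $|x|\geq r/2$, then $|x'-x|\leq|x|/10$ and $|x_1|\geq|x|/\sqrt2$. So $|x_1'|\geq|x'|/2$ and $\sgn x_1'=\sgn x_1$, which gives $f_h(x')=f_h(x)$. If $|x|<r/2$, then $x\in\Sigma$ and $|x'|<r$, so the jump must have changed the second coordinate. Then $x_1'=x_1$, and again $f_h(x')=f_h(x)$. This proves the claim.

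The exceptional jumps start from $|x|\leq2r$. A jump in the second coordinate lands in $\{|x_2'|\leq r^3\}$ with probability at most $Cr^3/h$. By \eqref{eq:hornmass}, these jumps contribute at most $Ch^{-2}\cdot r\cdot r^3/h=C$. Lemma \ref{lem:horn} completes the proof. \qed

\subsubsection{Proof of Lemma \ref{lem:horn}}

Let $0<r\leq\frac12$ and $\varphi\in C_c^\infty$. The curves $\gamma_u$ pass through the origin with speed at most $\sqrt2$. The Cauchy-Schwarz inequality along them gives
\[
\frac1r\int_0^r\int_\Gamma\big|\varphi(\gamma_u(s))-\varphi(\gamma_u(-s))\big|^2\beta(u)\,du\,ds\leq4r\int|\nabla\varphi|^2\mu_1\,dx .
\]
For fixed $r$, the left-hand side is a continuous function of $\varphi\in L^2(\mu)$, and it equals $4$ at $\varphi=f$. Hence $4\leq Cr\,\cE(f)$ for all small $r$, that is, $\cE(f)=\infty$.

Suppose that the stationary processes converge to $X$ along some sequence. Then $\langle\varphi,P^h_t\varphi\rangle\to\langle\varphi,P_t\varphi\rangle$ for bounded continuous $\varphi$. By density and contractivity, $\langle f_h,P_t^hf_h\rangle\to\langle f,P_tf\rangle$. The spectral theorem and Proposition \ref{prop:wellposed} give
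\[
t^{-1}\langle f,f-P_tf\rangle=\lim_{h\to0}t^{-1}\langle f_h,f_h-P^h_tf_h\rangle\leq\limsup_{h\to0}\cE_h(f_h)<\infty .
\]
Letting $t\downarrow0$ yields $\cE(f)<\infty$, a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:main}}

Take $g=g_\alpha$. For (a), take $q=q_c$ and $h^2=\epsilon/d$. Then $Y^\epsilon(\cdot/\epsilon)$ has the law of $X^h(\cdot/d)$, and Theorem \ref{thm:point} applies. For (b), take $q=N(0,I)$ and $h^2=\epsilon$, so that $Y^\epsilon(\cdot/\epsilon)$ has the law of $X^h$. Since $g_\alpha(0+)=1-\alpha$, Theorem \ref{thm:main} covers $\alpha<1$. For $\alpha=1$, use Theorem \ref{thm:all} if $d=1$ and Theorem \ref{thm:sharp}(a) if $d\geq2$. \qed

\end{document}
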